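# Dual first-order optimality conditions for the generalized problem of Bolza: coupled copies and a converse theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Galewska's dual first-order sufficiency theorem for the generalized problem of Bolza in a separable Hilbert space, after adding a regularity assumption without which it fails. Its conditions, extended to a parametric form that admits poles, keep the given arc optimal when any number of copies of the problem are joined by a skew-symmetric coupling. We then prove a converse: the supremum of the margins with which the conditions can be met near the arc equals the infimum of the quadratic growth constants of the coupled problems. The converse requires a Lagrangian that is convex and lower semicontinuous in the velocity, second-order (not necessarily quadratic) expansions of the Hamiltonian and the endpoint cost, and an endpoint qualification. Under the same assumptions, in dimension $n$ and with separated endpoint costs, $\max\{2,n(n+1)/2\}$ copies with time-dependent coupling suffice, and this number is sharp.

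*Mathematics Subject Classification*: 49K27, 49N15, 49J52.

## 1. Introduction

Let $X$ be a real separable Hilbert space. By an arc we mean an absolutely continuous function from $[a,b]$ into $X$ or a power of $X$. The generalized problem of Bolza is

$$\text{(P)}\qquad \text{minimize } J(x):=l(x(a),x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt$$

among arcs in $X$. Both $l$ and $L$ take values in $\mathbb R\cup\{+\infty\}$, and $L$ is measurable for the product of the Lebesgue and Borel $\sigma$-algebras. A cost is taken to be $+\infty$ if its endpoint term is $+\infty$ or the positive part of its integrand is not integrable. The Hamiltonian is

$$H(t,x,p):=\sup_{v\in X}\{\langle p,v\rangle-L(t,x,v)\}.$$

Zeidan [17], [18] derived sufficient conditions for (P) from quadratic solutions of a Hamilton–Jacobi inequality. Młynarska [11] obtained dual conditions by means of Nowakowski's dual dynamic programming [12], and Galewska [8] carried them over to Hilbert spaces. The main result of [8], Theorem 2, asks for a self-adjoint operator function $Q$ satisfying a first-order inequality with a locally Lipschitz $H$. Its conclusion is minimality relative to a set determined by $Q$.

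For smooth finite-dimensional problems, Jacobi–Riccati theory supplies converses to criteria of this kind (see [5], [19]). Even there a gap can occur: Fenucci [7] shows that the Riccati condition with a separated boundary inequality is not necessary for periodic problems. Vinter's general converse [16] uses sequences of arbitrary smooth subsolutions, so it does not say when a quadratic one exists. We answer this question by means of the following problems.

DEFINITION 1. A *coupling of order $N$* is a continuous function $A=(a_{ij})$ from $[a,b]$ to the real skew-symmetric $N\times N$ matrices. It is *balanced* if its row sums vanish. For balanced $A$ and arcs $x_1,\dots,x_N$ put

$$J_A(x):=\sum_i l(x_i(a),x_i(b))+\int_a^b\sum_iL\Big(t,x_i,\dot x_i-\sum_ja_{ij}x_j\Big)dt .$$

For $N=1$ this is $J$, and $J_A(\bar x,\dots,\bar x)=NJ(\bar x)$. Theorem 1 shows that the conditions of [8], corrected and extended, give minimality for every $J_A$. Theorem 2 shows, under assumptions (A1)–(A4) below, that their strict form is equivalent to quadratic growth of all the $J_A$ with a common constant. Theorem 3 counts the copies needed in three cases. The Hamiltonian need not be twice differentiable, and no compactness is used in Theorem 2. I know of no earlier converse of this kind.

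Several ideas come from other subjects. Characterizing a quadratic certificate through all matrix amplifications follows the pattern of Paulsen's similarity theorem [13]. Duality for second moments is used in linear systems theory by Rantzer [14], Bamieh [1] and Humpherys [10]. Lemma 2 adapts Howland's device [9] for removing time dependence. Loss of optimality of a homogeneous solution under diffusive coupling is studied by Brock and Xepapadeas [3].

Section 2 states the theorems and Section 3 proves them. The examples of Section 4 show that the regularity assumption and the endpoint qualification cannot be omitted, and that the numbers of copies cannot be lowered.

## 2. Main results

Fix arcs $\bar x,\bar p$ such that $J(\bar x)$ is finite and

$$H(t,\bar x,\bar p)=\langle\bar p,\dot{\bar x}\rangle-L(t,\bar x,\dot{\bar x})\quad\text{a.e.}$$

This is condition (i) of [8]. Fix also an integrable function $k\ge1$. Define

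$$\begin{aligned}
\Lambda(t,y,v)&:=L(t,\bar x+y,\dot{\bar x}+v)-L(t,\bar x,\dot{\bar x})-\langle\dot{\bar p},y\rangle-\langle\bar p,v\rangle,\\
h(t,y,q)&:=H(t,\bar x+y,\bar p+q)-H(t,\bar x,\bar p)-\langle\dot{\bar x},q\rangle+\langle\dot{\bar p},y\rangle,\\
\lambda(\alpha,\beta)&:=l(\bar x(a)+\alpha,\bar x(b)+\beta)-l(\bar x(a),\bar x(b))-\langle\bar p(a),\alpha\rangle+\langle\bar p(b),\beta\rangle .
\end{aligned}$$

Then $h(t,y,\cdot)$ is the conjugate of $\Lambda(t,y,\cdot)$, and $h(t,0,q)\ge h(t,0,0)=0$.

We give $X^N$ its Hilbert norm and call the components of a tuple its *nodes*. A scalar function of one node, evaluated at a tuple, means the sum over the nodes. Operators on $X$ act on each node. For any coupling $A$ and any arc $y$ in $X^N$, set

$$\begin{aligned}I_A(y)&:=\lambda(y(a),y(b))+\int_a^b\Lambda(t,y,\dot y-Ay)\,dt,\\ E(y)&:=\|y(a)\|^2+\|y(b)\|^2+\int_a^bk\|y\|^2dt .\end{aligned}$$

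If $A$ is balanced, its column sums vanish too, and integration by parts gives

$$I_A(y)=J_A(\bar x+y_1,\dots,\bar x+y_N)-NJ(\bar x).\tag{2.1}$$

A function $F$ has *negligible variation* on a set $Z$ if for each $\eta>0$ there is $\delta:Z\to(0,\infty)$ with the following property: $\sum\|F(t_j')-F(t_j)\|\le\eta$ for every finite family of nonoverlapping intervals $[t_j,t_j']$, each containing a point $s_j\in Z$ and shorter than $\delta(s_j)$. This holds on all null sets if $F$ is absolutely continuous, or if $F$ is continuous and differentiable off a countable set. In particular, bounded variation is not required.

Our conditions involve data $Q,S,\Omega$ of the following kind.

**(Q)** $Q$ and $S$ map $[a,b]$ to the bounded operators on $X$. They are differentiable in norm a.e. and have negligible variation on every null set, and $S(t)^*Q(t)$ is self-adjoint for all $t$. The sets $\Omega(t)\subset X$ are star-shaped about $0$. There is a constant $c$ with $\|u\|\le c(1+\|Q(t)u\|)$ for all $t$ and $u\in\Omega(t)$.

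Put

$$T:=\{(t,\bar x(t)-Q(t)u):t\in[a,b],\ u\in\Omega(t)\},\qquad z(t,u):=(-Q(t)u,S(t)u),$$

$$W(t,u):=-\tfrac12\langle Qu,Su\rangle,\qquad \Theta(t,u):=\langle\dot Qu,Su\rangle-\langle Qu,\dot Su\rangle .$$

Let $\gamma\in\mathbb R$; we call it the *margin*. The endpoint condition is that, for $u\in\Omega(a)$ and $u'\in\Omega(b)$,

$$\lambda(-Q(a)u,-Q(b)u')\ge W(a,u)-W(b,u')+\gamma\big(\|Q(a)u\|^2+\|Q(b)u'\|^2\big).\tag{2.2}$$

The first-order condition is that, for almost all $t$ and all $u\in\Omega(t)$, the function $h(t,\cdot)$ is Lipschitz near $z(t,u)$ and

$$\langle\zeta,z(t,u)\rangle+\Theta(t,u)\le-2\gamma k(t)\|Q(t)u\|^2\quad\text{for all }\zeta\in\partial h(t,z(t,u)).\tag{2.3}$$

Here $\partial$ is Clarke's generalized gradient [4]. The integrated form of (2.3), which needs no regularity of $H$, is

$$h(t,z(t,u))+\tfrac12\Theta(t,u)\le-\gamma k(t)\|Q(t)u\|^2.\tag{2.4}$$

THEOREM 1. *Assume (Q), (2.2), and either (2.3) or (2.4). Then*

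$$I_A(y)\ge\gamma E(y)$$

*for every coupling $A$ and every arc $y$ such that all $\bar x+y_i$ have graphs in $T$. In particular, if $\gamma\ge0$ and $A$ is balanced, then $(\bar x,\dots,\bar x)$ minimizes $J_A$ among arcs whose nodes have graphs in $T$.*

REMARK 1. Take $S=\mathrm{id}$, $\gamma=0$ and $\Omega(t)$ a ball. Then (2.3), (2.4) and (2.2) correspond to (2.1), (ii) and (iii) of [8], and the case $N=1$ is the conclusion of [8]. Negligible variation is not assumed there, but Example 1 shows that it cannot simply be left out. The second operator accommodates poles: the function $t^{-1}\mathrm{id}$ used in [8] corresponds to $(Q,S)=(\mathrm{id},t\,\mathrm{id})$. The choice $Q=-\mathrm{id}$ gives primal conditions of the type in [18].

For the converse we assume the following, with constants $r_0>0$ and $k_0\ge1$. "Homogeneous" means positively homogeneous of degree two and zero at the origin.

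**(A1)** $L(t,x,\cdot)$ is convex and lower semicontinuous.

**(A2)** For almost all $t$ we have $h(t,\cdot)=h_0(t,\cdot)+g(t,\cdot)$, where $h_0(t,\cdot)$ is homogeneous and

$$\begin{aligned}|h_0(t,z)-h_0(t,z')|&\le k(t)(\|z\|+\|z'\|)\|z-z'\|,\\
|g(t,z)-g(t,z')|&\le\omega(t,r)k(t)(\|z\|+\|z'\|)\|z-z'\|\quad\text{if }\|z\|,\|z'\|\le r\le r_0 .\end{aligned}$$

Here $\omega(t,r)\in[0,1]$ is measurable in $t$ and tends to $0$ with $r$ for almost all $t$. The map $t\mapsto h_0(t,\cdot)$ is strongly measurable for the supremum norm on the unit ball.

**(A3)** There is a homogeneous $\lambda_0:X\times X\to\mathbb R\cup\{+\infty\}$ with $\lambda_0(e)\ge-k_0\|e\|^2$ such that:

- if $\lambda_0(e)<\infty$, there are $e_s\to e$ with $\limsup_{s\downarrow0}s^{-2}\lambda(se_s)\le\lambda_0(e)$;
- if $\chi\le\lambda_0$ is a continuous quadratic form, then $\lambda(e)\ge\chi(e)-o(\|e\|^2)$.

**(A4)** One of the following holds for all arguments of norm at most $r_0$:

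- (a) $\lambda(\alpha,\beta')\le\lambda(\alpha,\beta)+k_0(\|\alpha\|+\|\beta\|+\|\beta'\|)\|\beta-\beta'\|$;
- (b) $\Lambda(t,y,v)\le k(t)(\|y\|^2+\|v\|^2)$ for almost all $t$ in some interval $[b_0,b]$, $b_0<b$.

REMARK 2. Let $\dim X<\infty$. Then (A2) holds if $(\bar x,\bar p)$ solves Hamilton's equations, and $\nabla H(t,\cdot)$ is $k(t)$-Lipschitz on the $r_0$-ball about $(\bar x(t),\bar p(t))$ and directionally differentiable at its centre. Also (A3) holds if $\lambda$ has a proper second epi-derivative at $0$ for the zero vector [15]. In any dimension, (A3) holds for fixed or periodic ends (with $\bar p$ periodic in the latter case). Condition (A4)(a) covers a free right end, and (A4)(b) covers smooth variational problems with constrained ends. Assumption (A2) excludes a kink of $H$ at the extremal itself.

Let $\gamma^*$ be the supremum of the margins for which (Q), (2.2) and (2.3) can be satisfied with $T$ containing a tube $\{(t,x):\|x-\bar x(t)\|<\varepsilon\}$. The growth constant of a coupling is

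$$\gamma(A):=\liminf_{\|y\|_\infty\to0,\ y\ne0}\ \frac{I_A(y)}{E(y)} .$$

THEOREM 2. *Under (A1)–(A4),*

$$\gamma^*=\inf\{\gamma(A):A\text{ is a constant balanced coupling}\}.$$

*Every margin $\gamma<\gamma^*$ is achieved with $Q=-\mathrm{id}$, an absolutely continuous $S$, and a fixed ball $\Omega$.*

Thus the first-order conditions hold on a tube with a positive margin if and only if all $J_A$ with constant balanced $A$ grow quadratically at $(\bar x,\dots,\bar x)$ with a common constant. The neighbourhood of growth is allowed to depend on $A$. By Theorem 1, a single tube then serves for all couplings.

Call $\lambda_0$ *separated* if $\lambda_0(\alpha,\beta)=\lambda_0(\alpha,0)+\lambda_0(0,\beta)$. Call the expansions *quadratic* if $h_0(t,\cdot)$ is a quadratic form for almost all $t$, and $\lambda_0$ is a quadratic form on a linear subspace and $+\infty$ elsewhere.

THEOREM 3. *Under (A1)–(A4), $\gamma^*$ is the infimum of $\gamma(A)$ over all couplings of order $N_0$, not necessarily constant or balanced, where*

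(i) *$N_0=1$ if the expansions are quadratic and $\lambda_0$ is separated;*

(ii) *$N_0=2$ if the expansions are quadratic;*

(iii) *$N_0=\max\{2,n(n+1)/2\}$ if $1\le\dim X=n<\infty$ and $\lambda_0$ is separated.*

*The numbers in (ii) and (iii) cannot be lowered. If $\dim X=\infty$, no finite order serves for all problems.*

## 3. Proofs of main results

We begin with a chain rule. The parameter $u(t)$ of an arc in $T$ need not be an arc itself, so we assume nothing about it except boundedness.

PROPOSITION 1. *Assume (Q). Let $u:[a,b]\to X^N$ be bounded and let $y=-Qu$ be an arc. Put $q=Su$ and $w(t)=W(t,u(t))$. Then*

$$\dot w=\langle q,\dot y\rangle+\tfrac12\Theta(t,u)\quad\text{a.e.}\tag{3.1}$$

*If $\dot w$ has an integrable majorant, then $\dot w$ is integrable and $w(b)-w(a)=\int_a^b\dot w\,dt$.*

*Proof.* Since $S(s)^*Q(s)$ is self-adjoint,

$$\begin{aligned}2w(t)-2w(s)={}&\langle y(t)-y(s),q(t)+q(s)\rangle+\langle(Q(t)-Q(s))u(t),q(s)\rangle\\&+\langle y(s),(S(t)-S(s))u(t)\rangle .\end{aligned}\tag{3.2}$$

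Negligible variation on singletons makes $Q$ and $S$ continuous, hence bounded. The increments of $w$ are therefore bounded by a constant times the sum of those of $y$, $Q$ and $S$. So $w$ has negligible variation on null sets, and it is differentiable a.e. by Stepanov's theorem.

The graph of $u$ lies in a separable metric space, so it has at most countably many isolated points. For every other $t$ there are $s_j\to t$, $s_j\neq t$, with $u(s_j)\to u(t)$. Dividing (3.2) by $t-s_j$ gives (3.1).

A function that is differentiable off a null set, and has negligible variation on that set, is the indefinite Henstock–Kurzweil integral of its derivative [2, Section 5]. A Henstock–Kurzweil integrable function with a Lebesgue integrable majorant is Lebesgue integrable. ∎

*Proof of Theorem 1.* Assume (2.3) and put $\varphi(s)=h(t,sz(t,u))$ for $s\in[0,1]$. This function is Lipschitz, $\varphi(0)=0$, and (2.3) at $su$ gives

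$$\varphi'(s)\le-s\big(\Theta(t,u)+2\gamma k\|Qu\|^2\big)\quad\text{a.e.}$$

Hence (2.4) holds.

Let $I_A(y)<\infty$. Choose $u_i(t)\in\Omega(t)$ with $y_i=-Qu_i$. By (Q), $u$ is bounded. The matrix $(\langle Su_i,Qu_j\rangle)$ is symmetric, so $\langle q,Ay\rangle=0$. By (2.4) and (3.1),

$$\Lambda(t,y,\dot y-Ay)\ge\langle q,\dot y\rangle-h(t,y,q)\ge\dot w+\gamma k\|y\|^2\quad\text{a.e.}$$

Thus $\dot w$ has an integrable majorant. Integrate, and add (2.2) for each node. The last assertion follows from (2.1). ∎

From now on (A1)–(A4) are in force. By (A3) we may enlarge $k_0$ so that $\lambda(e)\ge-k_0\|e\|^2$ near $0$. The estimates in (A2) and (A4) hold for tuples with the same constants, by the Cauchy–Schwarz inequality. Since $h_0(t,z)=\lim_{s\downarrow 0} s^{-2}h(t,sz)$, the function $h_0$ is convex in $q$ and $h_0(t,0,q)\ge0$.

For $y,v\in X^N$ and $\rho\ge0$ define

$$K_\rho(t,y,v):=\sup\{\langle q,v\rangle-h_0(t,y,q):q\in X^N,\ \|q\|\le\rho\}.$$

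This is nondecreasing in $\rho$ and jointly homogeneous in $(\rho,y,v)$. It has three further properties.

**(K1)** $|K_\rho(t,y,v)-K_\rho(t,y',v')|\le\rho\|v-v'\|+k(t)(\|y\|+\|y'\|+2\rho)\|y-y'\|$.

**(K2)** If $(y,v)$ is the concatenation of tuples $(y^\nu,v^\nu)$ and $\sum\rho_\nu^2\le\rho^2$, then $\sum K_{\rho_\nu}(t,y^\nu,v^\nu)\le K_\rho(t,y,v)$.

**(K3)** $K_\rho$ is unchanged if each node $(y_i,v_i)$ is split into nodes $(c_{ij}y_i,c_{ij}v_i)$, where $c_{ij}\ge0$ and $\sum_jc_{ij}^2=1$. In particular, zero nodes may be appended.

The first two are immediate. For one inequality in (K3), take $\tilde q_{ij}=c_{ij}q_i$. For the other, given $\tilde q$, take $q_i=\sum_jc_{ij}\tilde q_{ij}$. Then $\|q\|\le\|\tilde q\|$, the linear terms agree, and

$$\sum_jh_0(t,c_{ij}y_i,\tilde q_{ij})\ge\sum_{j:\,c_{ij}>0}c_{ij}^2h_0(t,y_i,\tilde q_{ij}/c_{ij})\ge h_0(t,y_i,q_i).$$

Set

$$G_A(y,\alpha,\beta;\rho):=\lambda_0(\alpha,\beta)+\int_a^bK_\rho(t,y,\dot y-Ay)\,dt+\rho\|y(a)-\alpha\|+\rho\|y(b)-\beta\| .$$

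The first lemma is an exact penalization whose constant is uniform in the coupling.

LEMMA 1. *There is a constant $R$, independent of $N$ and $A$, with the following property. If $I_A(y)\ge0$ whenever $\|y\|_\infty$ is small, then*

$$G_A(y,\alpha,\beta;Rm)\ge0\quad\text{for all arcs }y,\text{ all }\alpha,\beta,\text{ and }m>\max\{\|y\|_\infty,\|\alpha\|,\|\beta\|\}.\tag{3.3}$$

*Proof.* By homogeneity let $m=1/3$. We may assume $\lambda_0(\alpha,\beta)<\infty$. Take $(\alpha_s,\beta_s)\to(\alpha,\beta)$ from (A3), node by node. Put

$$\kappa=\int_a^bk,\qquad C_1=2(k_0+10\kappa),\qquad C_3=C_1+C_2+2,\qquad\rho(t)=sC_3\exp\Big(8\int_t^bk\Big),$$

where $C_2\ge4k_0$ is fixed below and $s>0$ is small. For $\|\xi\|\le2s$ let

$$\tilde\Lambda(t,\xi,v):=\inf_w\{\Lambda(t,\xi,w)+\rho(t)\|v-w\|\}=\sup_{\|q\|\le\rho(t)}\{\langle q,v\rangle-h(t,\xi,q)\}.$$

The two expressions agree by the Fenchel–Moreau theorem, since the first is finite, convex and Lipschitz in $v$. By (A2), $\tilde\Lambda$ is $8k\rho$-Lipschitz in $\xi$, and

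$$\tilde\Lambda(t,\xi,v)\ge s\|v\|-10ks^2.\tag{3.4}$$

Let $\Phi$ be the fundamental matrix of $A$ with $\Phi(a)=I$. It is orthogonal. For $v\in L^1(a,b;X^N)$ let $y_v$ solve $\dot y_v=Ay_v+v$, $y_v(a)=s\alpha_s$. Then $\|y_v(t)-y_{v'}(t)\|\le\int_a^t\|v-v'\|$. On the closed set $\{v:\|y_v\|_\infty\le2s\}$ consider

$$\Psi(v):=\lambda(s\alpha_s,s\beta_s)+\int_a^b\tilde\Lambda(t,y_v,v)\,dt+C_2s\|y_v(b)-s\beta_s\|+C_1s(\|y_v\|_\infty-s)^+ .$$

It is continuous and bounded below. We claim that $\Psi\ge0$ for small $s$.

Otherwise Ekeland's principle [6] gives $v^*$ with $\Psi(v^*)<0$ and

$$\Psi(v)\ge\Psi(v^*)-s\|v-v^*\|_{L^1}\quad\text{for all admissible }v.\tag{3.5}$$

Put $y^*=y_{v^*}$. By (3.4) and the choice of $C_1$, we have $\|y^*\|_\infty<3s/2$. Hence small variations of $v^*$ are admissible.

Replace $v^*$ by a constant $w$ on $[t,t+\delta]$ and let $\delta\downarrow0$. Since $\int_t^b8k\rho+(C_1+C_2+1)s=\rho(t)-s$, inequality (3.5) gives

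$$\tilde\Lambda(t,y^*,w)\ge\tilde\Lambda(t,y^*,v^*)-(\rho(t)-s)\|w-v^*(t)\| .$$

For almost all $t$ this holds on a countable dense set of $w$, and so for all $w$. As $\Lambda\ge\tilde\Lambda$, every minimizing sequence in the infimum defining $\tilde\Lambda(t,y^*,v^*)$ converges to $v^*(t)$. Lower semicontinuity now yields

$$\Lambda(t,y^*,v^*)=\tilde\Lambda(t,y^*,v^*)\quad\text{a.e.}$$

Under (A4)(a) it follows that $I_A(y^*)\le\Psi(v^*)<0$, which is impossible for small $s$.

Under (A4)(b) we reach the same contradiction once we show that $d:=y^*(b)-s\beta_s$ vanishes. Fix $b_1\in[b_0,b)$ with $\exp(8\int_{b_1}^bk)\le9/8$, and put $\tau=b-b_1$. Suppose $d\ne0$. Let $\hat v=v^*$ on $[a,b_1]$ and $\hat v=\Phi(t)w_0$ on $(b_1,b]$, with $w_0$ chosen so that $y_{\hat v}(b)=y^*(b)-sd/\|d\|$. Then $\|w_0\|\le4s/\tau$ and $\|y_{\hat v}-y^*\|_\infty\le4s$.

Insert $v=v^*+\theta(\hat v-v^*)$, with $\theta>0$ small, into (3.5). Use convexity in $v$, the bound (A4)(b) at $(y^*,\hat v)$, the bound (3.4) at $(y^*,v^*)$, and $\int_{b_1}^b8k\rho\le sC_3/8$. After division by $\theta s^2$ we get

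$$0\le(14+16\tau^{-2})\kappa+4+\tfrac12C_3+4C_1-C_2 .$$

We fix $C_2$ so large that this is false. The choice does not involve $N$, $A$ or $s$. The claim is proved.

Now take $v=s(\dot y-Ay)$. Then $y_v=sy_s$, where $y_s=y+\Phi(\alpha_s-y(a))$ has supremum norm below $1$ for small $s$. With $C_4=C_3e^{8\kappa}$, (A2) gives

$$s^{-2}\tilde\Lambda(t,y_v,v)\le K_{C_4}(t,y_s,\dot y-Ay)+(1+C_4^2)\,k\,\omega(t,(1+C_4)s).$$

Divide $\Psi(v)\ge0$ by $s^2$, replace $y_s$ by $y$ using (K1), and let $s\downarrow0$. This gives (3.3) with $R/3=C_4+(2+2C_4)\kappa$. ∎

LEMMA 2. *If (3.3) holds for all constant balanced couplings, then it holds for all couplings.*

*Proof.* By (K1), $G_A$ changes by at most $\rho\|y\|_\infty\|A-A'\|_{L^1}$ when $A$ is replaced by $A'$.

Let $A$ be constant. Append $n$ zero nodes, and let $\Pi$ be the orthogonal projection of $\mathbb R^{N+n}$ onto $(1,\dots,1)^\perp$. The coupling $\Pi(A\oplus0)\Pi$ is balanced and lies within $2\|A\|\sqrt{N/(N+n)}$ of $A\oplus0$. Letting $n\to\infty$ proves (3.3) for $A$.

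For general $A$ we may assume, by approximation in $L^1$, that $A(a)=A(b)$. Extend $A$ periodically. Let $\chi\ge0$ be smooth and $(b-a)$-periodic, supported within $\eta$ of $0$ modulo the period, with $\int_a^b\chi^2=1$. For $j\in\mathbb Z/n\mathbb Z$ put

$$\delta=\frac{b-a}{n},\qquad t_j=a+j\delta,\qquad\psi_j(t)=\sqrt\delta\,\chi(t-t_j),\qquad(D\psi)_j=\frac{\psi_{j-1}-\psi_{j+1}}{2\delta}.$$

The matrix $D$ is skew-symmetric. As $n\to\infty$, we have $\|\psi\|^2\to1$ in $C^1$ and $\|\dot\psi-D\psi\|\to0$ uniformly. So the unit vector $\varphi=\psi/\|\psi\|$ also satisfies $\|\dot\varphi-D\varphi\|\to0$ uniformly.

On $(X^N)^n$ define a constant coupling by $(\tilde A\xi)_j=\sum_iD_{ji}\xi_i+A(t_j)\xi_j$. For $\tilde y=(\varphi_jy)_j$,

$$(\dot{\tilde y}-\tilde A\tilde y)_j=\varphi_j(\dot y-Ay)+(\dot\varphi-D\varphi)_jy+\varphi_j(A(t)-A(t_j))y .$$

The last two terms form tuples that tend to zero uniformly as $n\to\infty$ and then $\eta\to0$. Apply (3.3) to $\tilde A$, $\tilde y$ and the endpoints $(\varphi_j(a)\alpha)_j$, $(\varphi_j(a)\beta)_j$. Since $\varphi(a)=\varphi(b)$, homogeneity of $\lambda_0$, (K1) and (K3) give (3.3) for $A$ in the limit. ∎

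Next we eliminate the coupling. A *broken arc* is a function $y=UY$, where $Y$ is an arc in $X^N$ and $U$ is a step function into $SO(N)$, with arbitrary values at the partition points. If (3.3) holds for all couplings of order $N$, then

$$G_0(y,\alpha,\beta;Rm)\ge0\quad\text{for broken arcs in }X^N\text{ and }m>\max\{\|y\|_\infty,\|\alpha\|,\|\beta\|\}.\tag{3.6}$$

Indeed, since $SO(N)$ is connected, there are smooth $U_j:[a,b]\to SO(N)$ that agree with $U$ at $a$, at $b$, and off sets of measure tending to $0$. For $y_j=U_jY$ and $A_j=\dot U_jU_j^{-1}$ we have $\dot y_j-A_jy_j=U_j\dot Y$. Dominated convergence gives (3.6).

The *second moment* of a tuple is the operator $\Sigma(y):=\sum_iy_i\otimes y_i$ on $X$. If $\Sigma(y)=\Sigma(y')$, then $(\langle y_i,\xi\rangle)_i\mapsto(\langle y_i',\xi\rangle)_i$, $\xi\in X$, is an isometry between subspaces of $\mathbb R^N$. Hence $y'=Uy$ for an orthogonal $U$. If the nodes of $y$ are linearly dependent, some reflection fixes $y$, and we may take $U\in SO(N)$. So a piecewise absolutely continuous $y$ with continuous second moment is a broken arc, provided that $N>\dim X$ or a zero node is appended.

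The change of time $\sigma=a+\int_a^tk$ replaces $h_0$ by $h_0/k$ and preserves (3.6). When drawing consequences from (3.6) we may therefore take $k\equiv1$. With this normalization, consider the following property.

**(M)** There is $R'$ such that $G_0(y,\alpha,\beta;R'm)\ge0$ whenever $y$ is piecewise affine, with any number of nodes and continuous second moment; $\alpha$ and $\beta$ arise from $y(a)$ and $y(b)$ by replacing some nodes by $0$; and $m>\|y\|_\infty+\|\dot y\|_{L^2}$.

If (3.6) holds for all $N$, then (M) holds.

We shall also average in time. For a partition of $[a,b]$, let $h^j$ be the mean of $h_0(t,\cdot)$ over the $j$-th cell. For $t$ in that cell put

$$\epsilon(t):=\sup_{\|z\|\le1}|h_0(t,z)-h^j(z)|.$$

Then $|h_0(t,z)-h^j(z)|\le\epsilon(t)\|z\|^2$, also for tuples. By strong measurability, $\int\epsilon\to0$ as the mesh tends to zero.

LEMMA 3. *Let $k\equiv1$ and assume (M). For each $\eta>0$ there is $M_0$ such that, for each $\mu>0$, there are a continuous piecewise affine self-adjoint $P$ with $\|P(t)\|\le M_0$ and a function $f\ge0$ with $\int f\le\mu$ satisfying*

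$$h_0(t,\xi,P\xi)+\tfrac12\langle\dot P\xi,\xi\rangle\le(\eta+f(t))\|\xi\|^2,\tag{3.7}$$

$$\lambda_0(\alpha,\beta)\ge\tfrac12\langle P(a)\alpha,\alpha\rangle-\tfrac12\langle P(b)\beta,\beta\rangle-\eta(\|\alpha\|^2+\|\beta\|^2)\tag{3.8}$$

*for almost all $t$ and all $\xi,\alpha,\beta\in X$.*

*Proof.* Take the partition $t_j=a+j\tau$, $0\le j\le n$, with $\tau=(b-a)/n$. Let $\Lambda^j(\xi,\cdot)$ be the conjugate of $h^j(\xi,\cdot)$. Then $\Lambda^j(\xi,v)\ge\frac14\|v\|^2-\|\xi\|^2$ and $\Lambda^j(0,0)=0$.

A *chain* consists of the following finite, possibly empty, lists:

- pairs $(\alpha_i,\beta_i)$ with $\lambda_0(\alpha_i,\beta_i)<\infty$;
- for each $j=1,\dots,n$, triples $(\xi_i^j,v_i^j,\theta_i^j)$ with $\Lambda^j(\xi_i^j,v_i^j)<\infty$ and $\theta_i^j\in[0,1]$.

A triple $(\xi,v,\theta)$ describes the affine motion on $[t_{j-1},t_j]$ from $\xi-\theta\tau v$ to $\xi+(1-\theta)\tau v$. Let $y^j(t)$ be the tuple of these motions, and put $y^0\equiv\alpha$, $y^{n+1}\equiv\beta$. The *defects* of the chain are

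$$D_j:=\Sigma(y^j(t_j))-\Sigma(y^{j+1}(t_j)),\qquad0\le j\le n.$$

Let $\|D\|_1$ be the sum of their trace norms, and put

$$C:=\lambda_0(\alpha,\beta)+\tau\sum_j\Lambda^j(\xi^j,v^j),\qquad \mathcal E:=\|\alpha\|^2+\|\beta\|^2+\tau\sum_j\|\xi^j\|^2,\qquad V:=\tau\sum_j\|v^j\|^2 .$$

Then $C\ge V/4-k_0\mathcal E$.

*Step 1.* We show that there is $M$ such that, for all small $\tau$, every chain satisfies

$$C+\eta\mathcal E+M\|D\|_1\ge0.\tag{3.9}$$

Otherwise there is a sequence of violating chains with $\tau\to0$ and $M\to\infty$. They have $\mathcal E>0$, so we scale them to $\mathcal E=1$. Then $C<-\eta$, $V\le4k_0$ and $\|D\|_1\to0$.

We have $\|y^j(t)-\xi^j\|\le\tau\|v^j\|$. Since $\|y\|^2=\operatorname{tr}\Sigma(y)$, summing the jumps and integrating the derivative of $\|y^j\|^2$ gives

$$\|y^j(t)\|^2\le\|\alpha\|^2+\|D\|_1+(2+2\tau^2V)+V .$$

So the $y^j$ are uniformly bounded.

We absorb the defects in extra nodes. With $D_i^\pm$ the positive and negative parts of $D_i$, let

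$$B_j:=\sum_{i<j}D_i^++\sum_{i\ge j}D_i^-,\qquad0\le j\le n+1 .$$

These are nonnegative operators of finite rank, and $B_{j+1}-B_j=D_j$. Write $B_j=\Sigma(w^j)$, so that $\|w^j\|^2\le\|D\|_1$. Define $y=(y^j,w^j)$ on $(t_{j-1},t_j]$, except that $y(a)=(\alpha,w^0)$ and $y(b)=(\beta,w^{n+1})$. Pad all these tuples with zeros to a common length. Then $\Sigma(y)$ is continuous.

Apply (M) to $y$ with the endpoints $(\alpha,0)$ and $(\beta,0)$. One value of $m$, and hence of $\rho=R'm$, serves for the whole sequence. On the $j$-th cell, replace $h_0$ by $h^j$ and then $y(t)$ by $(\xi^j,0)$. This gives

$$K_\rho(t,y,\dot y)\le\Lambda^j(\xi^j,v^j)+c'\big(\epsilon(t)+\tau\|v^j\|+\|D\|_1^{1/2}\big),$$

with $c'$ constant along the sequence. The integral of the error tends to $0$, and the endpoint penalties total at most $2\rho\|D\|_1^{1/2}$. Hence $0\le C+o(1)$, contrary to $C<-\eta$.

*Step 2.* For $(n+1)$-tuples $Z$ of self-adjoint operators of finite rank, define

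$$\pi(Z):=\inf_{\text{chains}}\{C+\eta\mathcal E+M\|Z-D\|_1\}.$$

The empty chain and (3.9) give $|\pi(Z)|\le M\|Z\|_1$. Chains can be concatenated and scaled, so $\pi$ is sublinear. By the Hahn–Banach theorem it has a linear minorant. This minorant is bounded in the trace norm, so it has the form $\frac12\sum_j\operatorname{tr}(P_jZ_j)$ with $P_j$ self-adjoint and $\|P_j\|\le2M$. For every chain,

$$\tfrac12\sum_j\operatorname{tr}(P_jD_j)\le C+\eta\mathcal E .$$

Let $P$ interpolate the values $P(t_j)=P_j$ affinely. A chain consisting of one pair gives (3.8).

For $t\in(t_{j-1},t_j)$, take the chain consisting of one triple $(\xi,v,\theta)$ in the $j$-th cell, with $\theta=(t_j-t)/\tau$. Since $(1-\theta)P_j+\theta P_{j-1}=P(t)$, we obtain

$$\tfrac12\langle\dot P\xi,\xi\rangle+\langle P(t)\xi,v\rangle-\Lambda^j(\xi,v)\le\eta\|\xi\|^2+M\tau\|v\|^2 .$$

Choose for $v$ a subgradient of $h^j(\xi,\cdot)$ at $P(t)\xi$. Then $\langle P\xi,v\rangle-\Lambda^j(\xi,v)=h^j(\xi,P\xi)$ and $\|v\|^2\le4(1+4M^2)\|\xi\|^2$. This proves (3.7) with

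$$f=(1+4M^2)(4M\tau+\epsilon).$$

Take $M_0=2M$ and $\tau$ small. ∎

*Proof of Theorem 2.* Theorem 1 gives $\gamma^*\le\gamma(A)$ for every coupling. Conversely, let $\gamma$ be a real number below the infimum. Replace $\Lambda$ by $\Lambda-\gamma k\|y\|^2$ and $\lambda$ by $\lambda-\gamma\|\cdot\|^2$. This lowers all margins by $\gamma$ and preserves (A1)–(A4), with $k$ and $k_0$ multiplied by $1+|\gamma|$. We may thus assume that $0$ is a local minimizer of $I_A$ for every constant balanced $A$. It suffices to achieve the margin $-3\eta$ for an arbitrary $\eta>0$.

Lemmas 1 and 2 give (3.6) for all $N$, and hence (M). Apply Lemma 3 with $\mu\le1/4$ and $8(M_0+2)\mu\le\eta$, and return to the original time. We obtain an absolutely continuous $P$, differentiable in norm a.e., which satisfies (3.8). It also satisfies (3.7) with $\eta k+f$ on the right, where $\int f\le\mu$.

Choose $r\le r_0$ such that $f_1:=f+(M_0+2)^2k\,\omega(\cdot,r)$ has integral at most $2\mu$. Put

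$$Q:=-\mathrm{id},\qquad S(t):=P(t)-2\Big(\int_a^tf_1\Big)\mathrm{id}.$$

Then $\|S-P\|\le4\mu\le1$, and $z=(u,Su)$ satisfies $\|z\|\le(M_0+2)\|u\|$.

By homogeneity and the Lipschitz property, Clarke's directional derivatives of $h_0(t,\cdot)$ at $z$ in the directions $\pm z$ are

$$\limsup_{z'\to z,\ s\downarrow0}\frac{h_0(t,(1\pm s)z')-h_0(t,z')}{s}=\pm2h_0(t,z).$$

So $\langle\zeta_0,z\rangle=2h_0(t,z)$ for all $\zeta_0\in\partial h_0(t,z)$. If $\|z\|<r$, the elements of $\partial g(t,z)$ have norm at most $2k\omega(t,r)\|z\|$. By the sum rule, for $\|u\|<r/(M_0+2)$ and $\zeta\in\partial h(t,z)$,

$$\begin{aligned}\tfrac12\langle\zeta,z\rangle+\tfrac12\langle\dot Su,u\rangle&\le h_0(t,u,Su)+\tfrac12\langle\dot Pu,u\rangle-f\|u\|^2\\&\le\big(\eta+8(M_0+2)\mu\big)k\|u\|^2\le2\eta k\|u\|^2 .\end{aligned}$$

Since $\Theta(t,u)=\langle\dot Su,u\rangle$, this is (2.3) with margin $-2\eta$. Finally, (3.8), the second part of (A3) and $\|S-P\|\le4\mu$ give (2.2) with margin $-3\eta$ on a sufficiently small ball $\Omega$. ∎

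*Proof of Theorem 3.* The shift in the preceding proof preserves hypotheses (i)–(iii). So we may assume that $0$ is a local minimizer of $I_A$ for every coupling of order $N_0$. By Lemma 1, (3.6) holds for $N=N_0$. It suffices to deduce (M), with $k\equiv1$, since the rest of that proof then applies. Let $y,\alpha,\beta,m$ be as in (M), with $\lambda_0(\alpha,\beta)<\infty$.

*Cases (i) and (ii).* Append zero nodes so that $y=UY$ is a broken arc, $N$ is even and $U(a)=I$. Because the expansions are quadratic, $K_\rho$ and $\lambda_0$ are unchanged when one orthogonal matrix is applied to both vector arguments.

In case (i) we may therefore replace $(y,\alpha,\beta)$ by $(Y,\alpha,U(b)^{-1}\beta)$ without changing $G_0$. The new triple is a concatenation of triples with one node.

In case (ii) we replace $y$ by $Y$ on $[a,b)$, keeping $y(b)$. We then apply a constant orthogonal matrix that brings $U(b)$ to a direct sum of plane rotations. The result is a concatenation of broken arcs with two nodes.

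In either case, apply (3.6) to the $\nu$-th block with $m_\nu$ slightly above $\|y^\nu\|_\infty+\|\alpha^\nu\|+\|\beta^\nu\|$. Since $\|y^\nu\|_\infty\le\|y^\nu(a)\|+\sqrt{b-a}\,\|\dot y^\nu\|_{L^2}$, we can arrange that

$$\Big(\sum m_\nu^2\Big)^{1/2}\le(3+\sqrt{b-a})\,m .$$

Summing with the help of (K2) and the Cauchy–Schwarz inequality gives (M) with $R'=(3+\sqrt{b-a})R$.

*Case (iii).* Let $\rho=Rm$. Append to $y$ small constant nodes that form a basis of $X$, and append zeros to $\alpha$ and $\beta$. By (K1) this changes $G_0$ arbitrarily little. We may thus assume that $\Sigma(y(t))$ is uniformly positive definite.

Take a partition of small mesh $\tau$ containing the break points of $y$. Constants in $O(\cdot)$ below do not depend on it. On a cell $(s,s+\tau')$ write $y(t)=\xi+(t-s)v$. Using only the indices with $\xi_i\ne0$, consider the bounded polytope

$$\Big\{w\ge0:\ \sum_iw_i\,\xi_i\otimes\xi_i=\Sigma(\xi)\Big\}.$$

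It is defined by $n(n+1)/2$ linear equations, so its vertices have at most $N_0$ nonzero coordinates. Write $(1,\dots,1)=\sum\theta_\nu w^\nu$ as a convex combination of vertices. Regard

$$\xi^\nu=(\sqrt{w_i^\nu}\,\xi_i)_i,\qquad v^\nu=(\sqrt{w_i^\nu}\,v_i)_i$$

as elements of $X^{N_0}$. With $F(\xi,v):=\sum_i(\xi_i\otimes v_i+v_i\otimes\xi_i)$, we have

$$\Sigma(\xi^\nu)=\Sigma(\xi),\qquad\sum\theta_\nu F(\xi^\nu,v^\nu)=F(\xi,v),\qquad\sum\theta_\nu\|v^\nu\|^2\le\|v\|^2 .$$

Let $\bar K_\rho$ be formed with the mean of $h_0$ over the cell. Homogeneity, (K2) and (K3) give

$$\sum\theta_\nu\bar K_\rho(\xi^\nu,v^\nu)\le\bar K_\rho(\xi,v).\tag{3.10}$$

Here the omitted nodes are assigned the radius $0$ in (K2).

Divide the cell into consecutive intervals $[s_\nu,s_\nu+\theta_\nu\tau']$. On the $\nu$-th interval put $Z_1(t)=\xi^\nu+(t-s_\nu)v^\nu$ and $\Sigma_1=\Sigma(Z_1)$. Let $\Sigma_2$ be continuous, with $\Sigma_2(s)=\Sigma(\xi)$ and with slope $F(\xi^\nu,v^\nu)+\tau'\Sigma(v)$ on that interval. Then $\Sigma_2(s+\tau')=\Sigma(y(s+\tau'))$.

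Since $\theta_\nu\|v^\nu\|^2\le\|v\|^2$ and $\sum\theta_\nu\|v^\nu\|\le\|v\|$, each of

$$Z_1-\xi^\nu,\qquad\Sigma_1-\Sigma(\xi),\qquad\Sigma_2-\Sigma(\xi),\qquad\dot\Sigma_2-\dot\Sigma_1$$

is $O(\tau)$. Put $Z=\Sigma_2^{1/2}\Sigma_1^{-1/2}Z_1$, so that $\Sigma(Z)=\Sigma_2$. The map $(\Sigma_1,\Sigma_2)\mapsto\Sigma_2^{1/2}\Sigma_1^{-1/2}$ is smooth on positive definite pairs and equals the identity on the diagonal. Therefore

$$Z-\xi^\nu=O(\tau),\qquad\dot Z-v^\nu=O\big(\tau(1+\|v^\nu\|)\big).$$

By (K1), (3.10) and $\int\epsilon\to0$,

$$\int_a^bK_\rho(t,Z,\dot Z)\,dt\le\int_a^bK_\rho(t,y,\dot y)\,dt+o(1)\quad\text{as }\tau\to0 .$$

At $t=a$, decompose $\xi=y(a)$ in the same way and put $\alpha^\nu=(\sqrt{w_i^\nu}\,\alpha_i)_i$. Recall that $\alpha_i=0$ whenever $\xi_i=0$. By homogeneity and the concavity of the square root, some $\nu$ satisfies

$$\lambda_0(\alpha^\nu,0)+\rho\|\xi^\nu-\alpha^\nu\|\le\lambda_0(\alpha,0)+\rho\|y(a)-\alpha\| .$$

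Set $Z(a)=\xi^\nu$ and $\alpha'=\alpha^\nu$. Define $Z(b)$ and $\beta'$ likewise.

Now $\Sigma(Z)$ is continuous and $N_0>n$, so $Z$ is a broken arc. For small $\tau$ the norms of $Z,\alpha',\beta'$ are below $m$. As $\lambda_0$ is separated, (3.6) yields

$$0\le G_0(Z,\alpha',\beta';\rho)\le G_0(y,\alpha,\beta;\rho)+o(1).$$

This proves (M). The sharpness assertions are proved in Example 2. ∎

## 4. Examples

In all the examples $\bar x=\bar p=0$.

EXAMPLE 1. *Differentiability of $Q$ almost everywhere is not enough.* Let $X=\mathbb R$ and $L=\frac12(v^2-x^2)$ on $[0,2\pi]$, with both ends fixed at $0$. For $S=1$ and $\gamma=0$, inequality (2.3) reads $\dot Q+Q^2+1\le0$. It holds, outside finitely many points, for

$$Q(t)=\cot\big(\tfrac\pi8+(t\bmod\tfrac\pi8)\big).$$

Since $Q>1$, the set $T$ contains a tube. All hypotheses of [8, Theorem 2] are met. Yet $J(s\sin(t/2))=-3\pi s^2/8<0$ for $s\ne0$. So that theorem needs a further assumption, such as the one in (Q).

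EXAMPLE 2. *The numbers in Theorem 3 are sharp.* For (ii), take the same $L$ on $[0,1]$ with the constraint $x(1)=-x(0)$. Assumptions (A1)–(A3) and (A4)(b) hold. For $N=1$ the growth constant is positive, because $\int\dot x^2\ge\pi^2\int x^2$. Now let $A$ generate plane rotation at angular speed $\pi$. The arc $y=e^{tA}y_0$ is admissible and $I_A(y)=-\frac12\|y_0\|^2$. Hence $\gamma^*<0$.

For (iii), let $\dim X=n\ge2$. We use three cones.

- $\mathcal C_1$ is the union of the axes of an orthonormal basis.
- $\mathcal C_2$ is the union of the axes of a second orthonormal basis, one of whose vectors is proportional to the sum of the vectors of the first.
- Identify $X$ with $\{x\in\mathbb R^{n+1}:\sum x_i=0\}$. Then $\mathcal C_3$ is the union of the $N_0$ lines spanned by $e_i-e_j$, $i<j$.

The operators $(e_i-e_j)\otimes(e_i-e_j)$ are linearly independent, and their sum is $(n+1)\mathrm{id}_X$.

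Let $N=N_0-1$ and $d_j(Y):=\min_{U\in SO(N)}\operatorname{dist}(UY,\mathcal C_j^N)$. Suppose $Y\neq0$ and $d_1(Y)=d_2(Y)=0$. Then $\Sigma(Y)$ is diagonal in both bases, so it is a positive multiple of the identity. Representing this operator by nodes in $\mathcal C_3$ takes all $N_0$ lines, so $d_3(Y)>0$. By compactness there is $c>0$ with

$$d_1(Y)+d_2(Y)+d_3(Y)\ge c\|Y\|.\tag{4.1}$$

For $n=1$, (4.1) holds with $\mathcal C_1=[0,\infty)$ and $\mathcal C_2=\mathcal C_3=(-\infty,0]$.

On $[0,3]$ let $\mathcal C(t)=\mathcal C_j$ for $j-1<t<j$. Take $l=0$ and

$$L(t,x,v)=120c^{-2}\big(\|v\|^2+\operatorname{dist}^2(x,\mathcal C(t))\big)-\|x\|^2 .$$

Then (A1)–(A4) hold with $h=h_0$ and constant $k$.

For a coupling of order $N$ write $y=\Phi Y$, where $\Phi$ is its fundamental matrix. Then $\|\dot Y\|=\|\dot y-Ay\|$. Each $d_j$ is $1$-Lipschitz, so (4.1) gives

$$c\|y\|_\infty\le\int_0^3\big(\operatorname{dist}(y,\mathcal C(t)^N)+3\|\dot Y\|\big)dt\le\Big(30\int_0^3\big(\operatorname{dist}^2(y,\mathcal C(t)^N)+\|\dot Y\|^2\big)dt\Big)^{1/2}.$$

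Hence $I_A(y)\ge\|y\|_\infty^2$. Appending zero nodes, we get $\gamma(A)\ge1/(2+3k)$ for every coupling of order below $N_0$.

On the other hand, there are tuples $y^j\in\mathcal C_j^{N_0}$ with $\Sigma(y^j)=\mathrm{id}$. They form a broken arc $UY$ with constant $Y$. Smoothing $U$ as in the proof of (3.6) gives couplings and arcs with $I_A(y)\to-3n$. By homogeneity, $\gamma^*<0$.

If $\dim X=\infty$, place the cones in an $n$-dimensional subspace. Each $d_j(Y)$ dominates both its value at the projection of $Y$ and the norm of the orthogonal component. So (4.1) persists with a smaller $c$, and the argument applies for every $n$.

EXAMPLE 3. *Assumption (A4) cannot be dropped from Theorem 2.* Let $X=\mathbb R^2$, with both ends fixed at $0$ on $[0,2\pi]$. Write $x=(x',x'')$ and $v=(v',v'')$. Let $L=\frac12((v')^2-(x')^2)$ if $v''=(x')^4$, and $L=+\infty$ otherwise. Then (A1)–(A3) hold, with $h_0=\frac12((q')^2+(y')^2)$.

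For a balanced coupling, an arc of finite cost satisfies $\frac d{dt}\sum_iy_i''=\sum_i(y_i')^4$. The endpoint conditions force all $y_i'$, and then all $y_i''$, to vanish. So $\gamma(A)=+\infty$ for every balanced $A$.

Suppose that $\gamma^*>0$. Then (Q), (2.2) and (2.4) hold with $\gamma=0$ and with $T$ containing a tube. Apply (2.4) to $su$, divide by $s^2$ and let $s\downarrow0$. This gives (2.4) for $h_0$, which is the Hamiltonian of the same problem with the constraint $v''=0$. By Theorem 1, $0$ would be a local minimizer of that problem. The arcs $(s\sin(t/2),0)$ show that it is not. Hence $\gamma^*\le0$.
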